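\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Exact Worst-Case Rate of Decentralized Schemes with Overlap for Graph-Structured Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case convergence rate of the overlapping Schwarz scheme for positive definite problems on arbitrary graphs. For condition number $\kappa$, bandwidth $B$, and overlap $\omega\geq1$, the rate is exactly
$\sqrt{\chi}\,\frac{\kappa-1}{2\sqrt{\kappa}}\big(\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1}\big)^{\lfloor\omega/B\rfloor}$,
where $\chi$ is the largest number of subdomain boundaries that contain one node. Unlike earlier estimates, this rate involves neither the size of the boundaries nor a growth condition on the graph. It also holds, from any starting point, for strongly convex problems with nodewise constraints or nonsmooth terms, and it has an asynchronous counterpart. For unit bandwidth and maximum degree $\Delta\geq3$, we show that the worst-case rate decays exponentially with the overlap below an explicit critical condition number and grows exponentially above it.
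\end{abstract}

\begin{IEEEkeywords}
decomposition, Schwarz methods, worst-case analysis, asynchronous
\end{IEEEkeywords}

\section{Introduction}

Estimation and control problems on large networks are often solved by dividing the network among processors that exchange boundary values. In an overlapping scheme, each processor enlarges its subdomain by $\omega$ layers of nodes, solves the problem there, and keeps the part of the solution that it owns. For linear systems this is the restricted additive Schwarz iteration \cite{cai}. It converges for every overlap if the matrix is an $M$-matrix \cite{frommer}. For a general positive definite (PD) matrix it can diverge, so one needs to know how much overlap is enough.

Shin, Zavala, and Anitescu \cite{sza} gave an answer for general graphs. Suppose that the matrix has spectrum in $[\mu,L]$ and couples only nodes at distance at most $B$, and let $\kappa=L/\mu$. In these terms, their main theorem \cite[Theorem 2 and Remark 2]{sza} bounds the convergence rate by
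\begin{align}\label{eqn:old}
\alpha_0=\frac{R}{\mu}\left(\frac{\kappa-1}{\kappa+1}\right)^{(\omega+1)/B-1},
\end{align}
where $R$ is the largest total magnitude of the entries that couple an enlarged subdomain to its complement. The factor $R$ grows with the size of the boundaries. It can also grow exponentially with $\omega$, and then \eqref{eqn:old} need not improve with the overlap.

Later work has mostly widened the class of problems. Constrained quadratic programs are treated in \cite{saz-qp}, with a prefactor of the same type as $R$ and a base that depends on the squared condition number of the optimality system. Nonlinear optimal control is treated in \cite{na}, the underlying sensitivity theory for nonlinear programs in \cite{saz-nlp}, and pose graph optimization in \cite{sonawalla}. Emirov, Song, and Sun \cite{emirov1,emirov2} analyze a closely related method for smooth convex problems on graphs of polynomial growth. Ni et al.\ \cite{ni} obtain a globally convergent method for nonlinear programs, also under polynomial growth. They point out that errors accumulated over exponentially many boundary nodes may be uncontrollable. Separately, Demko, Moss, and Smith \cite{dms} showed that the inverse of a banded PD matrix decays with base $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and Brown et al.\ \cite{brown} obtained this base for locality in network optimization. Inserting their base into the proof of \eqref{eqn:old} is routine, but it leaves the factor $R$ in place.

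The present paper makes four contributions. (i) We prove a rate in which $R$ does not appear. The partition enters only through the number $\chi$ of subdomain boundaries that can contain the same node. (ii) We show that this rate, including its constant, is the exact worst case for all $\kappa>1$ and all integers $B,\chi,\omega\geq1$. (iii) We prove the same rate for strongly convex composite problems, and we give a convergence condition for asynchronous coordination that is optimal up to an absolute constant. (iv) We find the critical condition number at which overlap stops being effective on graphs of bounded degree. We are not aware of an earlier exact rate for this scheme on general PD systems, or of an earlier threshold of the kind in (iv). Hard constraints that couple different nodes, which are allowed in \cite{saz-qp,na,ni}, are outside our scope.

Section \ref{sec:setting} fixes the notation and recalls the scheme. Section \ref{sec:matrix} gives a sharp inequality between interior and boundary values. Section \ref{sec:conv} contains the convergence results and their optimality, Section \ref{sec:case} studies networks of bounded degree, and Section \ref{sec:con} lists open questions. The longer proofs are collected in the Appendix.

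\section{Basic Notation and Setting}\label{sec:setting}

Let $G(V,E)$ be a finite undirected graph with distance $d_G$. For $x\in\R^V$ and $X\subseteq V$, we write $x_X$ for the restriction of $x$ to $X$ and $\one_X$ for the indicator vector of $X$. Coordinate vectors are denoted by $e_i$, the Euclidean norm and its induced matrix norm by $\|\cdot\|$, and the spectral radius by $\rho(\cdot)$. We put $[N]:=\{1,\dots,N\}$.

Fix real numbers $0<\mu<L$ and integers $B\geq1$ and $\omega\geq0$. Let $\mathcal H_G$ be the set of symmetric matrices $H\in\R^{V\times V}$ such that
\begin{align*}
\mu I\preceq H\preceq LI,\qquad H_{ij}=0\ \text{ if } d_G(i,j)>B.
\end{align*}
The following quantities are used throughout:
\begin{align}\label{eqn:beta}
\begin{split}
&\kappa:=\frac L\mu,\qquad q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad r:=\left\lfloor\frac\omega B\right\rfloor,\\
&m:=r+1,\qquad \beta:=\frac{\kappa-1}{2\sqrt\kappa}\,q^{r}.
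\end{split}
\end{align}

Our first problem is to minimize $\frac12x^THx-f^Tx$ for $H\in\mathcal H_G$, that is, to find the solution $x^*$ of
\begin{align}\label{eqn:lin}
Hx=f.
\end{align}
Let $\{V_k\}_{k\in\mathcal K}$ be a partition of $V$, and let $V_k^\omega:=\{i\in V: d_G(i,V_k)\leq\omega\}$. For $x\in\R^V$, let $z^k(x)$ be the vector $z$ that agrees with $x$ outside $V_k^\omega$ and satisfies $(Hz)_i=f_i$ for $i\in V_k^\omega$. The synchronous scheme of \cite{sza} is
\begin{align}\label{eqn:sync}
x^{(t+1)}_{V_k}=z^k(x^{(t)})_{V_k},\qquad k\in\mathcal K.
\end{align}
Its error obeys $x^{(t+1)}-x^*=S^\omega(x^{(t)}-x^*)$. Here $(S^\omega v)_{V_k}=u_{V_k}$, where $u$ is the unique vector with
\begin{align}\label{eqn:S}
Hu=0\ \text{ on } V_k^\omega,\qquad u=v\ \text{ on } V\setminus V_k^\omega.
\end{align}

\begin{defn}
The \emph{boundary} of subdomain $k$ is $\Gamma_k:=V_k^{\omega+B}\setminus V_k^\omega$. The \emph{boundary multiplicity} is
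\begin{align*}
\chi:=\max_{i\in V}\,|\{k\in\mathcal K: i\in\Gamma_k\}|.
\end{align*}
\end{defn}
Thus at most $\chi$ processors read any one variable. We always have $\chi\leq|\mathcal K|-1$. If a $p$-dimensional grid is tiled regularly by cubes with at least $2(\omega+B)$ nodes per side, then $\chi\leq2^p-1$, whatever the size and number of the cubes.

\section{Graph-Induced Matrix Inequalities}\label{sec:matrix}

The factor $R$ arises from bounding the entries of an inverse one at a time and adding the bounds. We instead compare the whole interior of a subdomain with its whole boundary.

\begin{thm}\label{thm:decay}
Let $H\in\mathcal H_G$ and $k\in\mathcal K$. If $u\in\R^V$ satisfies $u_i(Hu)_i\leq0$ for all $i\in V_k^\omega$, then
\begin{align}\label{eqn:decay}
\|u_{V_k}\|\leq\beta\,\|u_{\Gamma_k}\|.
\end{align}
\end{thm}
See Appendix \ref{apx:decay} for the proof. It uses exponential weights, in the tradition of Combes and Thomas \cite{combes} and Agmon \cite{agmon}. We apply the lower spectral bound to a positively weighted copy of $u$ and the upper spectral bound to a copy with weights of alternating sign. The weights are matched so that all intermediate layers cancel. For $r=0$ and $Hu=0$ on $V_k^\omega$, \eqref{eqn:decay} reduces to Demmel's bound $\|H_{11}^{-1}H_{12}\|\leq(\kappa-1)/(2\sqrt\kappa)$ for a partitioned PD matrix \cite{demmel}. The one-sided hypothesis will let us handle constraints.

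Equality holds in \eqref{eqn:decay} for a suitable matrix on a path.

\begin{lem}\label{lem:J}
There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,m$, such that $\mu I\preceq J\preceq LI$ and the vector $y:=J^{-1}e_m$ is positive and satisfies $y_0=\beta y_m$.
\end{lem}
The matrix is constructed in Appendix \ref{apx:J}.

\section{Convergence of the Scheme with Overlap}\label{sec:conv}

We treat \eqref{eqn:lin} under synchronous and asynchronous coordination and then pass to composite problems.

\subsection{Synchronous Coordination}

For any $x\in\R^V$, the vector $u=z^k(x)-x^*$ satisfies $Hu=0$ on $V_k^\omega$. Theorem \ref{thm:decay} gives
\begin{align}\label{eqn:local}
\|(z^k(x)-x^*)_{V_k}\|^2\leq\beta^2\|(x-x^*)_{\Gamma_k}\|^2.
\end{align}
We sum over $k$, as in the finite covering argument of Schwarz theory \cite{toselli}. Each node is counted once on the left and at most $\chi$ times on the right. This proves the following theorem.

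\begin{thm}\label{thm:main}
For every graph, every partition, every $\omega\geq0$, and every $H\in\mathcal H_G$, the iterates of \eqref{eqn:sync} satisfy
\begin{align}\label{eqn:main}
\|x^{(t)}-x^*\|\leq\alpha^t\|x^{(0)}-x^*\|,
\end{align}
where
\begin{align}\label{eqn:alpha}
\alpha:=\sqrt\chi\,\frac{\kappa-1}{2\sqrt\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{\lfloor\omega/B\rfloor}.
\end{align}
\end{thm}

Lemma \ref{lem:J} shows that one local solve can be as bad as \eqref{eqn:local} permits. The next theorem shows that the local solves can come arbitrarily close to this simultaneously and at every iteration.

\begin{thm}\label{thm:sharp}
Let $\omega\geq1$, $c\geq1$, and $N\geq2$ be integers. There are a connected graph $G$, a partition into $2cN+1$ connected subdomains with $\chi=c$, and a matrix $H\in\mathcal H_G$ such that
\begin{align*}
\rho(S^\omega)\geq(1-1/N)\sqrt c\,\beta.
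\end{align*}
Consequently, over all graphs, partitions, and matrices $H\in\mathcal H_G$ with $\chi\leq c$,
\begin{align}\label{eqn:sup}
\sup\rho(S^\omega)=\sup\|S^\omega\|=\sqrt c\,\beta.
\end{align}
\end{thm}
Appendix \ref{apx:sharp} contains the proof. Because \eqref{eqn:sup} concerns the spectral radius, no change of norm can improve \eqref{eqn:alpha}.

\begin{rmk}
Since $q\leq e^{-2/\sqrt\kappa}$, the scheme converges once
\begin{align*}
\lfloor\omega/B\rfloor\geq\tfrac14\sqrt\kappa\,\ln(\chi\kappa/4).
\end{align*}
By Theorem \ref{thm:sharp}, the right-hand side is asymptotically the exact worst-case requirement as $\kappa\to\infty$. The case $c=1$, $N=2$ shows that overlap of order $B\sqrt\kappa\ln\kappa$ can be necessary with only five subdomains.
\end{rmk}

\begin{rmk}
For $r\geq1$, using the entrywise estimate of \cite{dms} in the argument of \cite{sza} gives the rate
\begin{align*}
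\alpha_1=\frac{R(\kappa-1)}{2L}\,q^{r-1}\leq\alpha_0.
\end{align*}
We have $\alpha/\alpha_1=q\sqrt{\chi\mu L}/R$. If a boundary is crossed by $n_{\rm cut}$ entries of order $L$, then \eqref{eqn:alpha} improves even on $\alpha_1$ by a factor of order at least $n_{\rm cut}\sqrt{\kappa/\chi}$. Table \ref{tbl} illustrates the effect. The rates $\alpha_0$ and $\alpha_1$ hold in the maximum norm and use different data, so they remain useful for very weak cuts, where $R<q\sqrt{\chi\mu L}$.
\end{rmk}

\begin{table}[t]
\caption{Least overlap for which each rate is below one ($B=1$, $\chi=3$, $R=100L$)}\label{tbl}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\kappa$ & $\alpha_0$ & $\alpha_1$ & $\alpha$\\ \hline
$10^2$ & 461 & 44 & 11\\ \hline
$10^4$ & 69{,}078 & 658 & 224\\ \hline
\end{tabular}
\end{table}

\begin{rmk}
Local spectral information can be used, as in \cite[Theorem 2]{sza}. The proof of \eqref{eqn:local} involves only the principal submatrix of $H$ on $V_k^{\omega+B}$. If $\beta_k$ is computed from spectral bounds for that submatrix, then $\alpha^2$ can be replaced by $\max_i\sum_{k:\,i\in\Gamma_k}\beta_k^2$.
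\end{rmk}

\subsection{Asynchronous Coordination}

Suppose that processor $k$ acts only at times $t\in\mathcal T_k$ and sees a vector $x^{k,(t)}$ that equals $x^{(\tau_{k,l}(t))}$ on $V_l$, where $0\leq\tau_{k,l}(t)\leq t$. The scheme becomes
\begin{align}\label{eqn:async}
x^{(t+1)}_{V_k}=\begin{cases}z^k(x^{k,(t)})_{V_k},&t\in\mathcal T_k,\\ x^{(t)}_{V_k},&t\notin\mathcal T_k.\end{cases}
\end{align}
We use the standard model of \cite[Chapter 6]{bt}.

\begin{ass}[Total Asynchronism]\label{ass:async}
Every $\mathcal T_k$ is infinite, and for all $k,l\in\mathcal K$, $\tau_{k,l}(t)\to\infty$ as $t\to\infty$ in $\mathcal T_k$.
\end{ass}

Let $M_{kl}=1$ if $\Gamma_k\cap V_l\neq\emptyset$ and $M_{kl}=0$ otherwise, and put $\nu:=\rho(M)$. Then $\nu$ is at most the largest number of processors from which one processor reads.

\begin{thm}\label{thm:async}
Let $H\in\mathcal H_G$, and let Assumption \ref{ass:async} hold. If $\sqrt\nu\,\beta<1$, then the iterates of \eqref{eqn:async} converge to $x^*$ from every starting point.
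\end{thm}
The proof, in Appendix \ref{apx:async}, combines \eqref{eqn:local} with the weighted maximum norm argument of \cite{bt}.

\begin{rmk}
The examples of Theorem \ref{thm:sharp} have $\nu=cN$. For $N=2$ they satisfy $\rho(S^\omega)\geq\sqrt{\nu/8}\,\beta$, and \eqref{eqn:sync} is a special case of \eqref{eqn:async}. Hence, for $\omega\geq1$ and even $\nu\geq2$, convergence can fail whenever $\sqrt\nu\,\beta\geq\sqrt8$.
\end{rmk}

\subsection{Nonlinear and Constrained Problems}

Now let $x^*$ be the solution of
\begin{align}\label{eqn:opt}
\min_{x\in\R^V}\ F(x)+\sum_{i\in V}g_i(x_i).
\end{align}

\begin{ass}\label{ass:opt}
The function $F:\R^V\to\R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Each partial derivative $\nabla_iF$ depends only on the variables $x_j$ with $d_G(i,j)\leq B$. Each $g_i:\R\to\R\cup\{+\infty\}$ is proper, closed, and convex.
\end{ass}

This covers bound constraints, $\ell_1$ terms, and quadratic penalties for linear inequalities between nearby nodes. The local solution is now
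\begin{align}\label{eqn:sub}
z^k(x):=\mathop{\rm argmin}_{z:\ z=x\text{ on }V\setminus V_k^\omega}\ F(z)+\sum_{i\in V_k^\omega}g_i(z_i).
\end{align}
It exists and is unique for every $x\in\R^V$, feasible or not.

\begin{thm}\label{thm:opt}
Under Assumption \ref{ass:opt}, inequality \eqref{eqn:local} holds for the maps \eqref{eqn:sub} and all $x\in\R^V$. Therefore the conclusions of Theorems \ref{thm:main} and \ref{thm:async} hold for \eqref{eqn:opt} with the same constants.
\end{thm}
See Appendix \ref{apx:opt} for the proof. It does not require the active set to settle. Together with Theorem \ref{thm:sharp}, it shows that the worst-case rate for \eqref{eqn:opt} equals the worst-case rate for unconstrained quadratic problems.

\begin{rmk}
The proofs of Theorems \ref{thm:decay} and \ref{thm:opt} also apply to vector-valued $x_i$, with $u_i^T(Hu)_i$ in place of $u_i(Hu)_i$. Each node may then carry any nonempty closed convex constraint set.
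\end{rmk}

\section{Case Study: Networks of Bounded Degree}\label{sec:case}

Take $B=1$ and a graph of maximum degree at most $\Delta$, where $\Delta\geq3$. Such a graph may grow exponentially. If $i\in\Gamma_k$, then $V_k$ contains a node at distance exactly $\omega+1$ from $i$. The sets $V_k$ are disjoint, so $\chi\leq\Delta(\Delta-1)^\omega$. For every partition, we obtain
\begin{align}\label{eqn:degree}
\alpha\leq\sqrt\Delta\,\frac{\kappa-1}{2\sqrt\kappa}\left(q\sqrt{\Delta-1}\right)^{\omega}.
\end{align}
The graphs in Theorem \ref{thm:sharp} have large degrees, so they do not show that the base in \eqref{eqn:degree} is optimal. A different construction does.

\begin{thm}\label{thm:degree}
Let $B=1$ and $\Delta\geq3$. Let $\rho_\Delta(\omega)$ be the supremum of $\rho(S^\omega)$ over all graphs $G$ of maximum degree at most $\Delta$, all partitions into connected subdomains, and all $H\in\mathcal H_G$. Then
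\begin{align*}
\lim_{\omega\to\infty}\rho_\Delta(\omega)^{1/\omega}=\sqrt{\Delta-1}\;\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{align*}
\end{thm}
Appendix \ref{apx:degree} gives the proof. The limit equals one at
\begin{align*}
\kappa_\Delta:=\left(\frac{\sqrt{\Delta-1}+1}{\sqrt{\Delta-1}-1}\right)^2.
\end{align*}
For example, $\kappa_3=17+12\sqrt2\approx33.97$ and $\kappa_5=9$.

If $\kappa<\kappa_\Delta$, an overlap that depends only on $\kappa$ and $\Delta$ guarantees convergence of the synchronous scheme for \eqref{eqn:opt} on every such network, including trees and expanders. If $\kappa>\kappa_\Delta$, then for every large $\omega$ there is a network on which the scheme diverges, with a spectral radius exponentially large in $\omega$. The network must depend on $\omega$, since any fixed problem is solved in one step when the overlap is large enough. For PD problems, the accumulation of errors anticipated in \cite{ni} therefore does occur, and $\kappa_\Delta$ is the point at which it begins to dominate the decay.

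\section{Conclusions and Future Work}\label{sec:con}

We have found the exact worst-case rate of the overlapping scheme as a function of the condition number, the bandwidth, the overlap, and the boundary multiplicity. The rate is the same for linear systems and for strongly convex composite problems. The extremal examples are synthetic, and particular networks may converge much faster. We have not determined the best constant under total asynchronism, the exact rate at $\omega=0$, or whether a uniform overlap suffices at $\kappa=\kappa_\Delta$. An exact rate for problems with coupled hard constraints would also be of interest.

\appendix

\subsection{Proof of Theorem \ref{thm:decay}}\label{apx:decay}

Setting $u$ to zero outside $V_k^{\omega+B}$ does not change $Hu$ on $V_k^\omega$, so we assume that $u$ vanishes there. Put $\omega_j:=\omega-(r-j)B\geq0$ for $0\leq j\leq m$, and define
\begin{align*}
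\Lambda_0:=V_k^{\omega_0},\qquad \Lambda_j:=V_k^{\omega_j}\setminus V_k^{\omega_{j-1}}\quad(1\leq j\leq m).
\end{align*}
Then $V_k\subseteq\Lambda_0$, the layers $\Lambda_0,\dots,\Lambda_r$ partition $V_k^\omega$, and $\Lambda_m=\Gamma_k$. Let $u^j$ equal $u$ on $\Lambda_j$ and zero elsewhere. Nodes in layers $i$ and $j$ with $|i-j|\geq2$ are more than $B$ apart, so $(u^i)^THu^j=0$.

For $w\in\R^{m+1}$, put $u[w]:=\sum_jw_ju^j$. Expanding both sides verifies the discrete localization identity
\begin{align}\label{eqn:ims}
\begin{split}
u[w]^THu[w]={}&\sum_{j=0}^mw_j^2\,(u^j)^THu\\
&-\sum_{j=0}^r(w_j-w_{j+1})^2(u^j)^THu^{j+1}.
\end{split}
\end{align}
Define positive weights by
\begin{align*}
\phi_0&=\frac\kappa{\kappa-1},&\psi_0&=\frac1{\kappa-1},\\
\phi_j&=\frac{q^{j-1}+q^j}2,&\psi_j&=\frac{q^{j-1}-q^j}2\quad(1\leq j\leq r),\\
\phi_m&=\frac{q^r}2,&\psi_m&=\frac{q^r}2.
\end{align*}
For $0\leq j\leq r$ we have $\phi_j-\psi_j=q^j=\phi_{j+1}+\psi_{j+1}$, and hence
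\begin{align}\label{eqn:match}
\phi_j-\phi_{j+1}=\psi_j+\psi_{j+1}.
\end{align}
Let $\bar\psi_j:=(-1)^j\psi_j$. By \eqref{eqn:match}, the second sum in \eqref{eqn:ims} is the same for $w=\phi$ and $w=\bar\psi$. Since $\phi_m=\psi_m$, subtraction gives
\begin{align}\label{eqn:diff}
\begin{split}
&u[\phi]^THu[\phi]-u[\bar\psi]^THu[\bar\psi]\\
&\qquad=\sum_{j=0}^r(\phi_j^2-\psi_j^2)(u^j)^THu\leq0.
\end{split}
\end{align}
The inequality follows from $\phi_j>\psi_j$ and the hypothesis on $u$. Therefore $\mu\|u[\phi]\|^2\leq L\|u[\bar\psi]\|^2$.

For $1\leq j\leq r$ we have $\phi_j/\psi_j=(1+q)/(1-q)=\sqrt\kappa$. These layers cancel, and
\begin{align}\label{eqn:final}
\begin{split}
0&\geq\|u[\phi]\|^2-\kappa\|u[\bar\psi]\|^2\\
&=\frac\kappa{\kappa-1}\|u^0\|^2-\frac{\kappa-1}4\,q^{2r}\|u^m\|^2.
\end{split}
\end{align}
Thus $\|u_{V_k}\|\leq\|u^0\|\leq\beta\|u^m\|=\beta\|u_{\Gamma_k}\|$. \hfill$\blacksquare$

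\subsection{Proof of Lemma \ref{lem:J}}\label{apx:J}

By scaling, take $\mu=1$ and $L=\kappa$. Use the weights above and set $\phi_{m+1}=\psi_{m+1}=0$. Then
\begin{align*}
\delta_j:=\phi_j-\phi_{j+1}=\psi_j+\psi_{j+1}>0\qquad(0\leq j\leq m).
\end{align*}
Put $b_0:=0$ and
\begin{align*}
a_j&:=\frac{\kappa\psi_j+\phi_j}{2\delta_j}>0\qquad(0\leq j\leq m),\\
b_j&:=\frac{\kappa\psi_j-\phi_j}{2\delta_{j-1}}>0\qquad(1\leq j\leq m).
\end{align*}
Define a tridiagonal matrix $\tilde J$ by
\begin{align*}
(\tilde Jw)_j=a_j(w_j-w_{j+1})+b_j(w_j-w_{j-1}),
\end{align*}
with $w_{-1}=w_{m+1}=0$. Substitution, using $\phi_0=\kappa\psi_0$ in row zero, gives
\begin{align*}
\tilde J\phi=\phi,\qquad\tilde J\bar\psi=\kappa\bar\psi,\qquad\tilde J\one=a_me_m.
\end{align*}
Define $y>0$ by $y_m=1/a_m$ and $a_jy_j^2=b_{j+1}y_{j+1}^2$ for $0\leq j\leq r$. With $Y:=\operatorname{diag}(y)$, the matrix $J:=Y\tilde JY^{-1}$ is symmetric, has negative entries next to the diagonal, and satisfies $Jy=e_m$.

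The eigenvector $Y\phi$ is positive, so by the Perron--Frobenius theorem its eigenvalue $1$ is the smallest eigenvalue of $J$. Conjugating $J$ by $\operatorname{diag}((-1)^j)$ gives a nonnegative matrix with the positive eigenvector $Y\psi$, so $\kappa$ is the largest eigenvalue.

Finally, apply \eqref{eqn:diff} with $H=J$, $u=y$, and $\Lambda_j=\{j\}$. Its right-hand side is zero. The vectors $u[\phi]=Y\phi$ and $u[\bar\psi]=Y\bar\psi$ are eigenvectors for $1$ and $\kappa$. Hence \eqref{eqn:final} is an equality, and $y_0=\beta y_m$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sharp}}\label{apx:sharp}

We run copies of $J$ in both directions between two sets of nodes. We then choose the graph so that each subdomain reads the input end of one copy and owns its output end.

\emph{Step 1: two families of sets.} Let $\mathcal I:=[c]\times[N]$ and $\Omega:=\mathcal I\times[N]^c$. For $k=(s,t)\in\mathcal I$, put
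\begin{align*}
P_k:=\{(l,z)\in\Omega:l=k\},\quad Q_k:=\{(l,z)\in\Omega:z_s=t\}.
\end{align*}
Every point lies in exactly one $P_k$ and in exactly $c$ of the $Q_k$, and every $P_l$ meets every $Q_k$. Let
\begin{align*}
Z:=\Big\{\zeta\in\R^{\mathcal I}:\ \sum_{t\in[N]}\zeta_{(s,t)}=0\ \text{ for all }s\in[c]\Big\},
\end{align*}
and define $\mathsf P,\mathsf Q:Z\to\R^\Omega$ by
\begin{align*}
(\mathsf P\zeta)_{(l,z)}:=\frac{\zeta_l}{\sqrt{N^c}},\qquad
(\mathsf Q\zeta)_{(l,z)}:=\frac{\sum_{s}\zeta_{(s,z_s)}}{\sqrt{cN^c}}.
\end{align*}
Under the uniform distribution on $\Omega$, the coordinates $l,z_1,\dots,z_c$ are independent, and $\zeta_l$ and each $\zeta_{(s,z_s)}$ have mean zero. Since $|\Omega|=cN^{c+1}$, it follows that $\mathsf P$ and $\mathsf Q$ are isometries. Their ranges are orthogonal to each other and to $\one_\Omega$.

\emph{Step 2: the matrix.} The \emph{primary} nodes form layers $0,\dots,m$. Layers $0$ and $m$ are copies $\Omega^+$ and $\Omega^-$ of $\Omega$, with subsets $P_k^\pm$ and $Q_k^\pm$. Each of the layers $1,\dots,r$ consists of a plus copy and a minus copy of $\mathcal I$. The set $V$ also contains auxiliary nodes, specified in Step 3.

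For $\sigma\in\{+,-\}$ and $0\leq j\leq m$, define $U_j^\sigma:Z\to\R^V$ as follows, with zeros in all other positions.
\begin{itemize}
\item $U_0^\sigma\zeta$ is $\mathsf P\zeta$ placed on $\Omega^\sigma$.
\item $U_m^\sigma\zeta$ is $\mathsf Q\zeta$ placed on $\Omega^{-\sigma}$.
\item For $1\leq j\leq r$, $U_j^\sigma\zeta$ is $\zeta$ placed on the $\sigma$ copy of $\mathcal I$ in the $j$th layer counted from $\Omega^\sigma$.
\end{itemize}
By Step 1, these are isometries whose ranges are mutually orthogonal and orthogonal to $\one_{\Omega^\pm}$. With $J$ from Lemma \ref{lem:J}, set
\begin{align*}
H:=LI+\sum_{\sigma}\sum_{i,j=0}^m(J-LI)_{ij}\,U_i^\sigma(U_j^\sigma)^T.
\end{align*}
This matrix acts as copies of $J$ on the sum of the ranges and as $LI$ on the orthogonal complement. Hence $\mu I\preceq H\preceq LI$. Its nonzero off-diagonal entries join only primary nodes in equal or consecutive layers.

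\emph{Step 3: the graph.} As in the Fr\'echet embedding of a metric space, we label each node by its intended distances to the subdomains. The label $\ell(v)$ has coordinates indexed by $(k,\sigma)\in\mathcal I\times\{+,-\}$. For a primary node,
\begin{align*}
\ell_{k,\sigma}(v):=\begin{cases}
0,&v\in P_k^\sigma,\\
1,&v\in\Omega^\sigma\setminus P_k^\sigma,\\
jB,&v\text{ in layer $j\in[r]$ from }\Omega^\sigma,\\
\omega,&v\in\Omega^{-\sigma}\setminus Q_k^{-\sigma},\\
\omega+1,&v\in Q_k^{-\sigma}.
\end{cases}
\end{align*}
Add one auxiliary node for every label that has entries in $\{0,\dots,\omega\}$ and at most one zero entry. Join distinct nodes $v,w$ if $\|\ell(v)-\ell(w)\|_\infty\leq1$. We claim that, for $v\neq w$,
\begin{align}\label{eqn:dist}
d_G(v,w)=\max\{1,\|\ell(v)-\ell(w)\|_\infty\}.
\end{align}
The lower bound is immediate. For the upper bound, join $\ell(v)$ to $\ell(w)$ by a shortest sequence of integer vectors with steps of maximum norm one. Apply the projection $\pi$ onto $[1,\omega]$ to each coordinate of the intermediate vectors. The results are labels of auxiliary nodes. The steps still have norm at most one, because $\pi$ is nonexpansive and because $|\pi(b)-a|\leq1$ for integers $0\leq a\leq\omega+1$ and $|b-a|\leq1$. This proves \eqref{eqn:dist}.

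Since $\omega+1-rB\leq B$, labels in equal or consecutive layers differ by at most $B$ in each coordinate. Thus $H\in\mathcal H_G$.

Let $V_{k,\sigma}:=\{v:\ell_{k,\sigma}(v)=0\}$, and let $V_0$ contain the remaining nodes. No label has two zeros, so these sets partition $V$. Each is connected: its auxiliary nodes form a box of lattice points, and each of its primary nodes is adjacent to that box.

Given $v\notin V_{k,\sigma}$, consider the auxiliary node whose label is $\pi(\ell(v))$ with coordinate $(k,\sigma)$ replaced by zero. By \eqref{eqn:dist}, it is a nearest node of $V_{k,\sigma}$, and $d_G(v,V_{k,\sigma})=\ell_{k,\sigma}(v)$. Also, every $v$ is within distance one of the auxiliary node labeled $\pi(\ell(v))$, which lies in $V_0$. Therefore
\begin{align*}
V\setminus V_{k,\sigma}^\omega=\Gamma_{k,\sigma}=Q_k^{-\sigma},\qquad V_0^\omega=V.
\end{align*}
Step 1 now gives $\chi=c$. Subdomain $(k,\sigma)$ reads exactly the subdomains $(l,-\sigma)$ with $l\in\mathcal I$, so $\nu=cN$.

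\emph{Step 4: an eigenvalue.} Fix $\sigma$ and $k=(s,t)$, and let $\zeta:=e_k-\frac1N\sum_{t'}e_{(s,t')}\in Z$. Then
\begin{align*}
\one_{Q_k^{-\sigma}}=\sqrt{cN^c}\,U_m^\sigma\zeta+\frac1N\one_{\Omega^{-\sigma}}.
\end{align*}
With $y=J^{-1}e_m$, we obtain
\begin{align*}
u:=H^{-1}\one_{Q_k^{-\sigma}}=\sqrt{cN^c}\sum_{j=0}^my_jU_j^\sigma\zeta+\frac{\one_{\Omega^{-\sigma}}}{NL}.
\end{align*}
This vector satisfies $Hu=0$ on $V^\omega_{k,\sigma}$. It equals
\begin{align*}
\eta:=(1-1/N)y_m+1/(NL)
\end{align*}
on $Q_k^{-\sigma}$, and it equals $\sqrt c\,(1-1/N)y_0$ on $P_k^\sigma$.

Let $C:=\Omega^+\cup\Omega^-$. Then $u/\eta$ solves \eqref{eqn:S} for $v=\one_C$. The sets $P_k^\sigma$ cover $C$, so $S^\omega\one_C$ equals
\begin{align*}
\lambda:=\sqrt c\,(1-1/N)\,y_0/\eta
\end{align*}
everywhere on $C$. The columns of $S^\omega$ outside $C$ vanish, so $S^\omega\one_C$ is an eigenvector with eigenvalue $\lambda$. Since $y_m=(J^{-1})_{mm}\geq1/L$, we have $\eta\leq y_m$, and thus $\lambda\geq(1-1/N)\sqrt c\,\beta$. Letting $N\to\infty$ and using Theorem \ref{thm:main} proves \eqref{eqn:sup}. \hfill$\blacksquare$

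\subsection{Proof of Theorem \ref{thm:async}}\label{apx:async}

Choose $\theta\in(\nu\beta^2,1)$ and put $w:=\sum_{p\geq0}(\beta^2M/\theta)^p\one$. Then $w>0$ and $\beta^2Mw\leq\theta w$ componentwise. Let $\epsilon_k(t):=\|(x^{(t)}-x^*)_{V_k}\|^2/w_k$. For $t\in\mathcal T_k$, \eqref{eqn:local} gives
\begin{align*}
\epsilon_k(t+1)&\leq\frac{\beta^2}{w_k}\sum_lM_{kl}w_l\,\epsilon_l(\tau_{k,l}(t))\\
&\leq\theta\max_l\epsilon_l(\tau_{k,l}(t)).
\end{align*}
At other times $\epsilon_k$ is unchanged. By induction, $\epsilon_k(t)\leq\max_l\epsilon_l(0)$, so $\bar\epsilon:=\max_k\limsup_t\epsilon_k(t)$ is finite. Assumption \ref{ass:async} and the displayed inequality give $\bar\epsilon\leq\theta\bar\epsilon$. Hence $\bar\epsilon=0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:opt}}\label{apx:opt}

Let $z:=z^k(x)$ and $u:=z-x^*$. We first show that
\begin{align}\label{eqn:secant}
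\nabla F(z)-\nabla F(x^*)=Hu\quad\text{for some }H\in\mathcal H_G.
\end{align}
If $F$ is twice continuously differentiable, take $H=\int_0^1\nabla^2F(x^*+su)\,ds$. In general, convolve $F$ with smooth probability densities whose supports shrink to the origin. The resulting functions satisfy Assumption \ref{ass:opt}, and their gradients converge pointwise to $\nabla F$. Since $\mathcal H_G$ is compact, a subsequence of the corresponding matrices converges, and its limit satisfies \eqref{eqn:secant}.

For $i\in V_k^\omega$, optimality in \eqref{eqn:sub} and \eqref{eqn:opt} gives
\begin{align*}
-\nabla_iF(z)\in\partial g_i(z_i),\qquad-\nabla_iF(x^*)\in\partial g_i(x_i^*).
\end{align*}
Monotonicity of $\partial g_i$ and \eqref{eqn:secant} yield $u_i(Hu)_i\leq0$. Since $u=x-x^*$ on $\Gamma_k$, Theorem \ref{thm:decay} gives \eqref{eqn:local}. The proofs of Theorems \ref{thm:main} and \ref{thm:async} use no other property of $z^k$. \hfill$\blacksquare$

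\subsection{Proof of Theorem \ref{thm:degree}}\label{apx:degree}

The upper bound follows from \eqref{eqn:degree}. For the lower bound, put $D:=\Delta-1$. We use two published results.
\begin{itemize}
\item Finite $\Delta$-regular graphs of arbitrarily large girth exist \cite{erdos}. Passing to the bipartite double cover, we may take them bipartite.
\item The edges of every $\Delta$-regular graph can be signed so that all eigenvalues of the signed adjacency matrix are at most $2\sqrt D$ \cite[Theorem 5.3]{mss}. For a bipartite graph the spectrum is symmetric, so the norm is at most $2\sqrt D$.
\end{itemize}
Fix an integer $h\geq1$, and let $\omega>h$. Let $G_0$ be such a signed bipartite graph, with $n_0$ nodes and girth greater than $2\omega+4$. The sign of a path is the product of its edge signs. The signs keep the matrix well conditioned, and we will choose subdomains that prevent them from cancelling in $S^\omega$.

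\emph{Step 1: many paths of one sign.} Delete each node independently with probability $1/\omega$, and call the remaining graph $G_1$. Call a path of $G_0$ with $\omega+1$ edges \emph{good} if the deleted nodes within distance $h$ of it are exactly the $2D$ neighbors of its ends that lie off the path. At most $(\omega+2)\Delta^{h+1}$ nodes lie within distance $h$ of the path, and $(1-1/\omega)^{\omega+2}\geq1/16$. Each path is therefore good with probability at least
\begin{align*}
p:=\omega^{-2D}\,16^{-\Delta^{h+1}}.
\end{align*}
There are $n_0\Delta D^\omega/2$ paths with $\omega+1$ edges. We can thus fix an outcome and a sign $\sigma$ such that the family $\mathcal F$ of good paths of sign $\sigma$ satisfies
\begin{align}\label{eqn:count}
|\mathcal F|\geq p\,n_0D^\omega/2.
\end{align}

Let $X$ be the set of ends of these paths. Its nodes have degree one in $G_1$. No two are adjacent, because each lies on a path of $G_1$ with at least three edges. Call $j,k\in X$ \emph{partners} if $d_{G_1}(j,k)=\omega+1$. Partners are joined by a unique shortest path. Call them \emph{aligned} if its sign is $\sigma$ and \emph{opposed} otherwise. Each $j\in X$ has at most $D^\omega$ partners, and at least one of them is aligned.

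\emph{Step 2: the graph and the partition.} To each $j\in X$ attach a new complete $D$-ary tree of height $\omega$ with root $j$. Among its $D^\omega$ leaves, reserve distinct leaves $v_{j,k}$ for $k=j$ and for each opposed partner $k$ of $j$. For each $k\in X$, add edges that join all the leaves $v_{j,k}$ reserved for $k$ into a path. The resulting graph $G$ has maximum degree at most $\Delta$.

Let $V_k$ consist of the leaves reserved for $k$ and the tree path from $k$ to $v_{k,k}$. These sets are disjoint and connected. The other subdomains are the connected components of the rest of $G$. In particular, for each component $Y$ of $G_1$, the set $Y\setminus X$ is a subdomain, and its enlargement contains $Y$.

For $k\in X$, let $W_k$ be the set of nodes of $G_1$ in $V_k^\omega$. We claim that $W_k$ consists of the ball of radius $\omega$ about $k$ in $G_1$ and the opposed partners of $k$. These nodes clearly belong to $W_k$. Conversely, take a shortest path from $V_k$ to a node of $W_k$. If it lies in $G_1$, it starts at $k$. Otherwise it enters $G_1$ for the last time at a root $j\neq k$. It must have climbed the tree of $j$ from a leaf, which takes $\omega$ steps. It therefore starts at $v_{j,k}$ and ends at $j$. This proves the claim.

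\emph{Step 3: the matrix.} Let $A$ be the signed adjacency matrix of $G_1$, extended by zeros to $V$. Deleting nodes does not increase the norm, so $\|A\|\leq2\sqrt D$. Put
\begin{align*}
\xi:=\frac{q}{(1+q^2)\sqrt D},\qquad H:=\frac{L+\mu}2\,(I-\xi A).
\end{align*}
Since $2q/(1+q^2)=(\kappa-1)/(\kappa+1)$, we have $H\in\mathcal H_G$.

The matrix $H$ is block diagonal, and its blocks are the components of $G_1$ and the individual new nodes. For a node outside $X$, the enlargement of its subdomain contains its whole block, so its row in $S^\omega$ vanishes. Hence $\rho(S^\omega)$ equals the spectral radius of the principal submatrix on $X$.

For $j,k\in X$, we have $S^\omega_{kj}=0$ if $j\in W_k$. Otherwise,
\begin{align*}
S^\omega_{kj}=\left((I-\xi A_{W_k,W_k})^{-1}\xi A_{W_k,j}\right)_k.
\end{align*}
By the Neumann series, this is a sum over walks in $G_1$ from $k$ to $j$ that stay in $W_k$ until their last step. A walk with $n$ steps contributes $\xi^n$ times its sign.

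The only neighbor in $G_1$ of an opposed partner of $k$ lies in the ball of radius $\omega$. Such walks therefore exist only if $j$ is an aligned partner of $k$. They lie in the ball of radius $\omega+1$, which induces a tree. Each of them crosses the edges of the path from $k$ to $j$ an odd number of times and all other edges an even number of times, so it has sign $\sigma$. Thus
\begin{align}\label{eqn:sign}
\sigma S^\omega_{kj}\geq0\qquad(j,k\in X).
\end{align}

\emph{Step 4: the size of the entries.} Let $\gamma_h$ be the sum of $\xi^{\text{length}}$ over the closed walks at the root of a complete $D$-ary tree of height $h$. Splitting a walk at its returns to the root gives
\begin{align*}
\gamma_0=1,\qquad\gamma_{h+1}=(1-D\xi^2\gamma_h)^{-1}.
\end{align*}
The fixed points are $1+q^2$ and $1+q^{-2}$. By induction, $\gamma_h$ is increasing and at most $1+q^2$, so $\gamma_h\to1+q^2$.

Take a path $k=w_0,\dots,w_{\omega+1}=j$ in $\mathcal F$, in either orientation, and root the surrounding tree at $k$. For $1\leq i\leq\omega-h$, goodness implies that $w_i$ and its descendants to depth $h$ form a complete $D$-ary tree inside $W_k$. Consider the walks that follow the path and, at each such $w_i$, first make a closed walk in this tree. Different choices give different walks, because the closed walk at $w_i$ ends at the last visit to $w_i$. Therefore
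\begin{align}\label{eqn:entry}
\sigma S^\omega_{kj}\geq\xi^{\omega+1}\gamma_h^{\omega-h}.
\end{align}

Form a graph on $X$ by joining the two ends of each path in $\mathcal F$. It has $|\mathcal F|$ edges. Its adjacency matrix has spectral radius at least the average degree, which is at least $pD^\omega$ by \eqref{eqn:count}. The spectral radius is monotone on nonnegative matrices, so \eqref{eqn:sign} and \eqref{eqn:entry} give
\begin{align*}
\rho_\Delta(\omega)\geq pD^\omega\xi^{\omega+1}\gamma_h^{\omega-h}.
\end{align*}
For fixed $h$ we have $p^{1/\omega}\to1$, and hence $\liminf_\omega\rho_\Delta(\omega)^{1/\omega}\geq D\xi\gamma_h$. As $h\to\infty$, the right-hand side tends to $D\xi(1+q^2)=q\sqrt D$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{cai} X.-C. Cai and M. Sarkis, ``A restricted additive Schwarz preconditioner for general sparse linear systems,'' \emph{SIAM J. Sci. Comput.}, vol. 21, pp. 792--797, 1999.

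\bibitem{frommer} A. Frommer and D. B. Szyld, ``An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms,'' \emph{SIAM J. Numer. Anal.}, vol. 39, pp. 463--479, 2001.

\bibitem{sza} S. Shin, V. M. Zavala, and M. Anitescu, ``Decentralized schemes with overlap for solving graph-structured optimization problems,'' \emph{IEEE Trans. Control Netw. Syst.}, 2020, arXiv:1810.00491.

\bibitem{saz-qp} S. Shin, M. Anitescu, and V. M. Zavala, ``Overlapping Schwarz decomposition for constrained quadratic programs,'' arXiv:2003.07502, 2020.

\bibitem{na} S. Na, S. Shin, M. Anitescu, and V. M. Zavala, ``On the convergence of overlapping Schwarz decomposition for nonlinear optimal control,'' arXiv:2005.06674, 2020.

\bibitem{saz-nlp} S. Shin, M. Anitescu, and V. M. Zavala, ``Exponential decay of sensitivity in graph-structured nonlinear programs,'' arXiv:2101.03067, 2021.

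\bibitem{sonawalla} A. Sonawalla, Y. Tian, and J. P. How, ``Overlapping domain decomposition for distributed pose graph optimization,'' arXiv:2603.03499, 2026.

\bibitem{emirov1} N. Emirov, G. Song, and Q. Sun, ``A divide-and-conquer algorithm for distributed optimization on networks,'' arXiv:2112.02197, 2021.

\bibitem{emirov2} N. Emirov, G. Song, and Q. Sun, ``Exponential convergence of a distributed divide-and-conquer algorithm for constrained convex optimization on networks,'' arXiv:2510.01511, 2025.

\bibitem{ni} R. Ni, H. Wang, S. Na, S. Shin, and M. Anitescu, ``Parallel sequential quadratic programming with overlapping graph decomposition and exact augmented Lagrangian,'' arXiv:2402.17170.

\bibitem{dms} S. Demko, W. F. Moss, and P. W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, vol. 43, pp. 491--499, 1984.

\bibitem{brown} R. Brown et al., ``On local computation for optimization in multi-agent systems,'' arXiv:2002.12313, 2020.

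\bibitem{combes} J. M. Combes and L. Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Comm. Math. Phys.}, vol. 34, pp. 251--270, 1973.

\bibitem{agmon} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.

\bibitem{demmel} J. Demmel, ``The condition number of equivalence transformations that block diagonalize matrix pencils,'' \emph{SIAM J. Numer. Anal.}, vol. 20, pp. 599--610, 1983.

\bibitem{toselli} A. Toselli and O. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

\bibitem{bt} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{erdos} P. Erd\H{o}s and H. Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol. 12, pp. 251--257, 1963.

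\bibitem{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families I: Bipartite Ramanujan graphs of all degrees,'' \emph{Ann. of Math.}, vol. 182, pp. 307--325, 2015, arXiv:1304.4132.

\end{thebibliography}
\end{document}
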